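# A short proof of the asymptotic normality of residual-based intermediate expectile estimators for heavy-tailed errors with finite variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a heteroscedastic regression model, high expectiles of the noise must be estimated from residuals. Girard, Stupfler and Usseglio-Carleve proved that the resulting asymmetric least squares estimator is asymptotically normal at intermediate levels. They assume independent and identically distributed heavy-tailed errors with extreme value index below $1/2$, a left tail with a moment of order $2+\delta$, and sufficiently accurate residuals. We give a short, self-contained proof of this theorem, which also allows $\delta=0$. The residuals are handled by one deterministic inequality, whose constants do not depend on the expectile level. The limit law is then read off from the sign of the estimating equation, using Lyapunov's central limit theorem. No convergence of random criterion functions and no earlier limit theorem for expectiles is needed.

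**MSC 2010 subject classifications:** Primary 62G32; secondary 62G08, 62G20.

**Keywords and phrases:** Asymmetric least squares, expectiles, heavy tails, perturbation inequality, regression residuals.

## 1. Introduction

### 1.1. Motivation

The expectile of level $\tau\in(0,1)$ of an integrable random variable $Z$ was defined in [14] as
$$
\xi_\tau(Z)=\operatorname*{arg\,min}_{t\in\mathbb R}\mathbb E[\eta_\tau(Z-t)-\eta_\tau(Z)],\qquad \eta_\tau(y)=|\tau-\mathbb 1\{y\le 0\}|\,y^2 .
$$
For $\tau\ge1/2$ it is a coherent risk measure (see [1]), and levels close to 1 describe large losses in insurance and finance. Sample expectiles of fixed level are studied in [10]. For heavy-tailed data and levels tending to 1, asymptotic normality was obtained in [3] under independence and in [5] under mixing conditions.

When covariates are present, the variable whose tail matters is often a regression error, which is not observed. Girard, Stupfler and Usseglio-Carleve [8] showed that sufficiently accurate residuals can replace the errors without changing the limit law of a high sample expectile. This is their first main theorem, Theorem 2.1 in [8], and it underlies their analysis of direct expectile estimators in linear, single-index, censored, ARMA and GARCH models. At a fixed level, by contrast, fitting the model generally affects the asymptotic variance (see [7]).

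The proof in [8] compares two random convex criteria, built on the residuals and on the errors. It controls their difference with two lemmas of [3] on the check function, a law of large numbers for tail sums, and the asymptotic proportionality of expectiles and quantiles. It then takes the limit of the second criterion from the proof of Theorem 2 in [3], and passes to minimisers by a theorem of [13]. Our purpose is to prove the theorem in full without calling on any of these results.

### 1.2. Expectiles and residuals

For $\tau\ge1/2$, the expectile $\xi_\tau(Z)$ is the zero of the decreasing function
$$
G_Z(t)=\mathbb E(Z)-t+\frac{2\tau-1}{1-\tau}\,\mathbb E(Z-t)_+ ,
$$
see Equation (12) in [1]. Here and below, $y_+=\max(y,0)$ and $y_-=\min(y,0)$.

The assumption of [8] places each residual between $\varepsilon_i-r(1+|\varepsilon_i|)$ and $\varepsilon_i+r(1+|\varepsilon_i|)$, where $\varepsilon_i$ is the error and $r$ is small. The apparent difficulty is that the last term of $G_Z$ has a coefficient which diverges as $\tau\uparrow1$. For $t\ge0$, however, that term involves only the positive values of $Z$, and on those values the map $z\mapsto z\pm r|z|$ is a change of scale. Its effect can therefore be computed exactly. The negative values enter only through the mean, whose coefficient is 1. This disposes of the residuals in a few lines, with no probabilistic argument. To the best of our knowledge the resulting inequality is new. The idea of bracketing residuals in this way is used in Lemma A.3 of [8], for order statistics.

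For the errors themselves, we use the fact that the sample expectile is at most $t$ exactly when the empirical version of $G_Z(t)$ is nonpositive. This is a classical device for monotone estimating equations, see [11]. The closest work on high expectiles is [4], for observed short-tailed data, where inversion is proposed as a simpler alternative to the convexity argument of [3]; see also [9] for kernel estimators. Those papers invert a ratio of empirical moments, following [12]. We keep the equation in its linear form, so that there is only one sum of independent variables to study.

Section 2 states the theorem and the two steps of its proof. Section 3 gives two applications and Section 4 concludes. All proofs are in the appendices.

## 2. Theoretical toolbox for residual-based expectile estimation

The motivating model is
$$
Y=g(\boldsymbol X)+\sigma(\boldsymbol X)\varepsilon, \tag{1}
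$$
with $\sigma>0$ and $\varepsilon$ independent of $\boldsymbol X$. Given data $(\boldsymbol X_i,Y_i)$ with errors $\varepsilon_i$, and estimators $\overline g$ and $\overline\sigma$, the residuals are $\widehat\varepsilon_i^{(n)}=(Y_i-\overline g(\boldsymbol X_i))/\overline\sigma(\boldsymbol X_i)$, $1\le i\le n$. In this section they may be any array of real random variables, and their accuracy is measured by
$$
R_n=\max_{1\le i\le n}\frac{|\widehat\varepsilon_i^{(n)}-\varepsilon_i|}{1+|\varepsilon_i|}.
$$
The Least Asymmetrically Weighted Squares (LAWS) estimator and its error-based counterpart are
$$
\widehat\xi_\tau(\varepsilon)=\operatorname*{arg\,min}_{t\in\mathbb R}\sum_{i=1}^n\eta_\tau(\widehat\varepsilon_i^{(n)}-t)
\quad\text{and}\quad
\check\xi_\tau(\varepsilon)=\operatorname*{arg\,min}_{t\in\mathbb R}\sum_{i=1}^n\eta_\tau(\varepsilon_i-t).
$$
Our assumption on the right tail is the following.

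$\mathcal C_1(\gamma)$ The function $\overline F(t)=\mathbb P(\varepsilon>t)$ is positive, and $\overline F(tx)/\overline F(t)\to x^{-1/\gamma}$ as $t\to\infty$, for every $x>0$.

In [8] this condition is phrased as regular variation with index $\gamma$ of $t\mapsto q_{1-1/t}(\varepsilon)$, where $q_\tau(\varepsilon)$ is the $\tau$th quantile. The two forms are equivalent (see Theorem 1.2.1 and Corollary 1.2.10 in [6]).

### 2.1. Residual-based LAWS at intermediate levels

**Theorem 2.1.** *Let the $\varepsilon_i$ be independent copies of $\varepsilon$, where $\mathbb E|\varepsilon_-|^2<\infty$ and $\mathcal C_1(\gamma)$ holds with $0<\gamma<1/2$. Let $\tau_n\uparrow1$ with $n(1-\tau_n)\to\infty$. If*
$$
\sqrt{n(1-\tau_n)}\,R_n\xrightarrow{\mathbb P}0, \tag{2}
$$
*then*
$$
\sqrt{n(1-\tau_n)}\left(\frac{\widehat\xi_{\tau_n}(\varepsilon)}{\xi_{\tau_n}(\varepsilon)}-1\right)\xrightarrow{d}\mathcal N\left(0,\frac{2\gamma^3}{1-2\gamma}\right).
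$$

**Remark 1.** This contains Theorem 2.1 of [8], which assumes $\mathbb E|\varepsilon_-|^{2+\delta}<\infty$ for some $\delta>0$. The removal of $\delta$ comes from the inversion method, as it does for short tails in Theorem 1(ii) of [4]. The distribution of $\varepsilon$ need not be centred or continuous.

**Remark 2.** If $\sqrt{n(1-\tau_n)}/q_{\tau_n}(\varepsilon)=\mathrm O(1)$, as is assumed in [8] for extrapolation, then $\mathbb E|\varepsilon_-|^2<\infty$ can be weakened to $\mathbb E|\varepsilon_-|<\infty$. The one change needed in the proof is given at the end of Appendix B.

### 2.2. Deterministic step: a perturbation inequality

The following result accounts for the whole effect of the residuals.

**Proposition 2.1.** *Let $Z$ and $Z'$ be integrable random variables such that $|Z'-Z|\le r(1+|Z|)$ for a constant $r\in[0,1]$. For every $\tau\in[1/2,1)$ such that $\xi_\tau(Z)\ge0$,*
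$$
|\xi_\tau(Z')-\xi_\tau(Z)|\le r\,\big(1+\xi_\tau(Z)+2\,\mathbb E|Z_-|\big). \tag{3}
$$

**Remark 3.** Equality holds in (3) when $Z\ge0$ and $Z'=Z+r(1+Z)$. The usual Lipschitz bounds for expectiles are too weak for Theorem 2.1. The Wasserstein bound of [1] has constant $\tau/(1-\tau)$, and gives a gap of order $R_n/(1-\tau_n)$ between the two sample expectiles. The supremum norm bound gives $R_n(1+\max_i|\varepsilon_i|)$. In both cases the factor multiplying $R_n$ is of larger order than $\xi_{\tau_n}(\varepsilon)$, which is the order required and the order that (3) provides.

### 2.3. Probabilistic step: observed errors

**Proposition 2.2.** *Under the assumptions of Theorem 2.1 on the $\varepsilon_i$ and on $\tau_n$,*
$$
\sqrt{n(1-\tau_n)}\left(\frac{\check\xi_{\tau_n}(\varepsilon)}{\xi_{\tau_n}(\varepsilon)}-1\right)\xrightarrow{d}\mathcal N\left(0,\frac{2\gamma^3}{1-2\gamma}\right).
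$$

**Remark 4.** With a left moment of order $2+\delta$, this is Theorem 2 of [3]. It carries a large part of the difficulty of Theorem 2.1, so we prove it from the definitions. Beyond elementary probability, the proof uses only Potter's bound and Lyapunov's theorem, both stated in Appendix A.

## 3. Applications

### 3.1. Uniformity in the level and dependent errors

Since (3) is deterministic, it applies to all high levels at once and under any form of dependence.

**Corollary 3.1.** *Let the $\varepsilon_i$ be arbitrarily dependent copies of an integrable variable $\varepsilon$. Assume that $R_n\xrightarrow{\mathbb P}0$, and let $\tau_n\in[1/2,1)$ be such that $\check\xi_{\tau_n}(\varepsilon)\xrightarrow{\mathbb P}+\infty$. Then, for every $c>1$,*
$$
\mathbb P\left(\sup_{\tau_n\le\tau<1}\left|\frac{\widehat\xi_\tau(\varepsilon)}{\check\xi_\tau(\varepsilon)}-1\right|\le cR_n\right)\to1 .
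$$

**Remark 5.** Under these assumptions, with $n(1-\tau_n)\to\infty$ and (2), any weak limit of $\sqrt{n(1-\tau_n)}\,(\check\xi_{\tau_n}(\varepsilon)/\xi_{\tau_n}(\varepsilon)-1)$ is inherited by the residual-based estimator. Such a transfer is discussed for stationary errors in Remark 1 of [8], and limits of this type for mixing sequences are found in [5].

### 3.2. Conditional expectiles

In model (1), the conditional expectile is $\xi_\tau(Y|\boldsymbol x)=g(\boldsymbol x)+\sigma(\boldsymbol x)\xi_\tau(\varepsilon)$. As in [8], it is estimated by $\widehat\xi_\tau(Y|\boldsymbol x)=\overline g(\boldsymbol x)+\overline\sigma(\boldsymbol x)\widehat\xi_\tau(\varepsilon)$.

**Corollary 3.2.** *In model (1), let the conditions of Theorem 2.1 hold. If $\overline g(\boldsymbol x)-g(\boldsymbol x)$ and $\overline\sigma(\boldsymbol x)-\sigma(\boldsymbol x)$ are both $\mathrm o_{\mathbb P}(1/\sqrt{n(1-\tau_n)})$ at a point $\boldsymbol x$, then*
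$$
\sqrt{n(1-\tau_n)}\left(\frac{\widehat\xi_{\tau_n}(Y|\boldsymbol x)}{\xi_{\tau_n}(Y|\boldsymbol x)}-1\right)\xrightarrow{d}\mathcal N\left(0,\frac{2\gamma^3}{1-2\gamma}\right).
$$

## 4. Discussion and perspectives

The proof explains the role of condition (2): to first order, residuals can move a high expectile no more than a rescaling of the sample by $1\pm R_n$ would. It also shows that boundedness in probability is not enough in (2). Indeed, take $\widehat\varepsilon_i^{(n)}=(1+b/\sqrt{n(1-\tau_n)})\,\varepsilon_i$ with $b>0$. Then $\sqrt{n(1-\tau_n)}R_n\le b$, while positive homogeneity shifts the limit law by $b$.

We have dealt with the direct estimator only. The results of [8] on the tail quantile process of residuals and on extrapolation, which need a second-order condition, are not revisited here, and neither is the verification of (2) in particular models. It would be of interest to find analogues of (3) for the other generalised quantiles of [1].

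## Appendix A: Auxiliary results and their proofs

We use two textbook results.

- *Potter's bound* (Proposition B.1.9.5 in [6]). Under $\mathcal C_1(\gamma)$, for each $\iota>0$ there is $t_0$ such that $\overline F(tx)/\overline F(t)\le2x^{-1/\gamma+\iota}$ for all $t\ge t_0$ and $x\ge1$.
- *Lyapunov's theorem* (Theorem 27.3 in [2]). For each $n$, let $T_{n,1},\dots,T_{n,n}$ be independent and centred. If $\sum_i\mathbb E(T_{n,i}^2)\to v\in(0,\infty)$ and $\sum_i\mathbb E|T_{n,i}|^p\to0$ for some $p>2$, then $\sum_iT_{n,i}\xrightarrow{d}\mathcal N(0,v)$.

The next two lemmas are standard, and are proved for completeness. For $\tau\in[1/2,1)$ and integrable $Z$, write
$$
a=\frac{2\tau-1}{1-\tau}\ge0\quad\text{and}\quad G_Z(t)=\mathbb E(Z)-t+a\,\mathbb E(Z-t)_+ .
$$

**Lemma A.1.** *The expectile $\xi_\tau(Z)$ is the unique zero of $G_Z$. Moreover, for $t,c\in\mathbb R$ and integrable $Z'$:*

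*(i) $\xi_\tau(Z)\le t$ if and only if $G_Z(t)\le0$.*

*(ii) $|\xi_\tau(Z)-t|\le|G_Z(t)|$.*

*(iii) If $Z\le Z'+c$, then $\xi_\tau(Z)\le\xi_\tau(Z')+c$.*

*Proof.* Since $\eta_\tau'(y)=2(1-\tau)(y+ay_+)$, dominated convergence shows that the criterion defining $\xi_\tau(Z)$ has derivative $-2(1-\tau)G_Z(t)$. The function $G_Z$ is continuous, and $G_Z(t)-G_Z(u)\ge u-t$ for $t\le u$. It therefore has a unique zero, this zero is the minimiser, and (i) and (ii) hold. For (iii), note that $G_Z(t+c)\le G_{Z'}(t)$, take $t=\xi_\tau(Z')$ and apply (i). □

**Lemma A.2.** *Assume $\mathcal C_1(\gamma)$ with $0<\gamma<1/2$, and let $1\le p<1/\gamma$. Then*
$$
\lim_{t\to\infty}\frac{\mathbb E[(\varepsilon-t)_+^p]}{t^p\,\overline F(t)}=c_p:=p\int_1^\infty(x-1)^{p-1}x^{-1/\gamma}\,dx<\infty .
$$
*In particular, $c_1=\gamma/(1-\gamma)$ and $c_2/c_1=2\gamma/(1-2\gamma)$.*

*Proof.* The ratio equals $p\int_1^\infty(x-1)^{p-1}\,[\overline F(tx)/\overline F(t)]\,dx$. Apply dominated convergence, using Potter's bound with $\iota<1/\gamma-p$. Direct integration gives $c_1$ and $c_2=2\gamma^2/[(1-\gamma)(1-2\gamma)]$. □

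## Appendix B: Proofs of the main results

*Proof of Proposition 2.1.* Write $\xi=\xi_\tau(Z)\ge0$. For $s=\pm r$, set
$$
V_s=Z+s|Z|=(1+s)Z+2s|Z_-|.
$$
Then
$$
\big(V_s-(1+s)\xi\big)_+=(1+s)(Z-\xi)_+ .
$$
Indeed, if $Z\ge0$ then $V_s=(1+s)Z$, with $1+s\ge0$. If $Z<0$ then $V_s=(1-s)Z\le0$, and both sides vanish. Consequently
$$
G_{V_s}\big((1+s)\xi\big)=(1+s)G_Z(\xi)+2s\,\mathbb E|Z_-|=2s\,\mathbb E|Z_-|,
$$
and Lemma A.1(ii) gives $|\xi_\tau(V_s)-\xi|\le r\xi+2r\,\mathbb E|Z_-|$. Since $V_{-r}-r\le Z'\le V_r+r$, inequality (3) follows from Lemma A.1(iii). □

*Proof of Proposition 2.2.* Take $n$ so large that $\tau_n>1/2$. Let $a_n$ and $G_n$ denote $a$ and $G_\varepsilon$ at level $\tau_n$, and put $\xi_n=\xi_{\tau_n}(\varepsilon)$ and $k_n=n/a_n$. Then $a_n\to\infty$ and $k_n\sim n(1-\tau_n)\to\infty$.

For fixed $t$ we have $\mathbb E(\varepsilon-t)_+>0$, so $G_n(t)\to+\infty$. Hence $\xi_n\to\infty$ by Lemma A.1(i). The equation $G_n(\xi_n)=0$ now gives $a_n\mathbb E(\varepsilon-\xi_n)_+\sim\xi_n$, that is, $a_n\overline F(\xi_n)\to1/c_1$ by Lemma A.2.

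Fix $x\in\mathbb R$, and set
$$
t_n=\xi_n\left(1+\frac{x}{\sqrt{k_n}}\right),\qquad W_{n,i}=\frac{(\varepsilon_i-t_n)_+}{\xi_n}.
$$
As $\overline F$ is monotone and regularly varying, $t_n\sim\xi_n$ implies $\overline F(t_n)\sim\overline F(\xi_n)$. Together with Lemma A.2, this yields
$$
a_n\overline F(t_n)\to\frac1{c_1}\quad\text{and}\quad a_n\mathbb E(W_{n,1}^p)\to\frac{c_p}{c_1}\quad\text{for }1\le p<1/\gamma. \tag{4}
$$
Let $\overline\varepsilon_n$ be the mean of $\varepsilon_1,\dots,\varepsilon_n$, and let $\check G_n(t)=\overline\varepsilon_n-t+k_n^{-1}\sum_{i=1}^n(\varepsilon_i-t)_+$. By Lemma A.1(i), applied to the empirical distribution,
$$
\mathbb P\left(\sqrt{k_n}\left(\frac{\check\xi_{\tau_n}(\varepsilon)}{\xi_n}-1\right)\le x\right)=\mathbb P\big(\check G_n(t_n)\le0\big). \tag{5}
$$
Separating $\check G_n(t_n)$ from its expectation gives
$$
\frac{\sqrt{k_n}}{\xi_n}\check G_n(t_n)=\frac{\sqrt{k_n}}{\xi_n}G_n(t_n)+\frac{\sqrt{k_n}}{\xi_n}\big(\overline\varepsilon_n-\mathbb E(\varepsilon)\big)+\frac1{\sqrt{k_n}}\sum_{i=1}^n\big(W_{n,i}-\mathbb E(W_{n,i})\big). \tag{6}
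$$

The first term tends to $-x/\gamma$. Indeed, $G_n(\xi_n)=0$ and $\mathbb E(\varepsilon-t)_+=\int_t^\infty\overline F(u)\,du$, so
$$
G_n(t_n)=-\int_{\xi_n}^{t_n}\big(1+a_n\overline F(u)\big)\,du .
$$
The integrand is monotone and tends to $1+1/c_1=1/\gamma$ at both endpoints.

The second term tends to 0 in probability, since it is centred with variance $\operatorname{Var}(\varepsilon)/(a_n\xi_n^2)$. Here $\operatorname{Var}(\varepsilon)$ is finite because $\mathbb E|\varepsilon_-|^2<\infty$ and $\gamma<1/2$.

The third term converges in distribution to $N\sim\mathcal N(0,c_2/c_1)$, by Lyapunov's theorem. Indeed, by (4), its variance is
$$
a_n\mathbb E(W_{n,1}^2)-\frac{[a_n\mathbb E(W_{n,1})]^2}{a_n}\to\frac{c_2}{c_1},
$$
and, for any fixed $p\in(2,1/\gamma)$,
$$
nk_n^{-p/2}\,\mathbb E|W_{n,1}-\mathbb E(W_{n,1})|^p\le2^pk_n^{1-p/2}\,a_n\mathbb E(W_{n,1}^p)\to0 .
$$

Thus (6) converges in distribution to $N-x/\gamma$, and the probability in (5) tends to $\mathbb P(\gamma N\le x)$. The variance of $\gamma N$ is $\gamma^2c_2/c_1=2\gamma^3/(1-2\gamma)$. □

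*Proof of Theorem 2.1.* Keep the notation $\xi_n$ and $k_n$. Let $M_n=n^{-1}\sum_{i=1}^n|(\varepsilon_i)_-|$, which is $\mathrm O_{\mathbb P}(1)$ by Markov's inequality. By (2) and Proposition 2.2, the event $\{R_n\le1,\ \check\xi_{\tau_n}(\varepsilon)\ge0\}$ has probability tending to 1. For each outcome in this event, apply Proposition 2.1 on $\{1,\dots,n\}$ with the uniform distribution, taking $Z(i)=\varepsilon_i$, $Z'(i)=\widehat\varepsilon_i^{(n)}$ and $r=R_n$. This gives
$$
\sqrt{k_n}\,\frac{|\widehat\xi_{\tau_n}(\varepsilon)-\check\xi_{\tau_n}(\varepsilon)|}{\xi_n}\le\sqrt{k_n}R_n\left(\frac{\check\xi_{\tau_n}(\varepsilon)}{\xi_n}+\frac{1+2M_n}{\xi_n}\right)=\mathrm o_{\mathbb P}(1).
$$
Proposition 2.2 and Slutsky's lemma complete the proof. □

*Proof of Remark 2.* The second moment of $\varepsilon_-$ was used only for the second term of (6). Choose $C>0$ with $C^{-1/\gamma}<c_1$. Then $\overline F(C\xi_n)/(1-\tau_n)\to C^{-1/\gamma}/c_1<1$, so $q_{\tau_n}(\varepsilon)\le C\xi_n$ for large $n$. The assumption of the remark therefore gives $\sqrt{k_n}/\xi_n=\mathrm O(1)$, and that term tends to 0 in probability by the law of large numbers. □

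## Appendix C: Proofs for the applications

*Proof of Corollary 3.1.* For fixed $t$, the quantity $G_Z(t)$ is nondecreasing in $\tau$, and hence so is $\xi_\tau(Z)$ by Lemma A.1(i). On the event $\{R_n\le1,\ \check\xi_{\tau_n}(\varepsilon)>0\}$, whose probability tends to 1, Proposition 2.1 thus applies at every level $\tau\ge\tau_n$. With $M_n$ as above,
$$
\sup_{\tau_n\le\tau<1}\left|\frac{\widehat\xi_\tau(\varepsilon)}{\check\xi_\tau(\varepsilon)}-1\right|\le R_n\left(1+\frac{1+2M_n}{\check\xi_{\tau_n}(\varepsilon)}\right).
$$
Whatever the dependence between the errors, $\mathbb E(M_n)=\mathbb E|\varepsilon_-|$. Hence $M_n=\mathrm O_{\mathbb P}(1)$, and the last factor tends to 1 in probability. □

*Proof of Corollary 3.2.* We have
$$
\widehat\xi_{\tau_n}(Y|\boldsymbol x)-\xi_{\tau_n}(Y|\boldsymbol x)=\sigma(\boldsymbol x)\big[\widehat\xi_{\tau_n}(\varepsilon)-\xi_n\big]+\big[\overline\sigma(\boldsymbol x)-\sigma(\boldsymbol x)\big]\widehat\xi_{\tau_n}(\varepsilon)+\big[\overline g(\boldsymbol x)-g(\boldsymbol x)\big].
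$$
Multiply by $\sqrt{n(1-\tau_n)}/\xi_{\tau_n}(Y|\boldsymbol x)$, and note that $\xi_{\tau_n}(Y|\boldsymbol x)\sim\sigma(\boldsymbol x)\xi_n\to\infty$. The last two terms become $\mathrm o_{\mathbb P}(1)$, and Theorem 2.1 applies to the first. □
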